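# Agnostic Partial-Label Learning with a Reject Option: A Sharp Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data often comes with sets of candidate labels, produced by a process that is unknown and varies between instances. Unlimited data may then be insufficient to match the best classifier in a given class. We determine exactly when a reject option closes this gap. Suppose that each incorrect label is a candidate with probability at most $\gamma$ and that a rejection costs $\lambda\le1/2$. The best fully supervised classifier in any nontrivial class of finite Natarajan dimension $d$ can be matched if and only if $\gamma+2\lambda\le1$. If the benchmark may itself reject at cost $\mu$, the condition becomes $\lambda\le(1-\gamma)\mu$. We find the minimax excess risk for all values of these parameters, up to logarithmic factors. With $n$ examples and $\gamma>0$, it is of order $d/n$ below the threshold, $(d/n)^{2/3}$ at the threshold, and constant above it. No realizability, margin, or smoothness assumption is needed. We also give an oracle-efficient learner and a formula for the critical cost of an arbitrary noise model.

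## 1 Introduction

Annotators can often narrow down the class of an instance without settling on one label. In partial-label learning (PLL), each training instance therefore carries a set of candidates that contains the true label. The standard assumption is a bound $\gamma<1$ on the *ambiguity degree*, the probability that a given incorrect label is a candidate (Cour et al., 2011). This bound suffices for learning when the hypothesis class contains a perfect classifier (Liu & Dietterich, 2014).

However, hypothesis classes are rarely perfect. If the best classifier has error $\mathrm{OPT}>0$, the classical analysis guarantees only $\mathrm{OPT}/(1-\gamma)$. The data may not even reveal which classifier is best, because the candidate sets can hide the mistakes of one classifier and expose those of another.

Fuchs et al. (2025) propose to let a PLL method reject predictions, at a cost $\lambda$ per rejection. They accept a label only if it is the most probable one throughout a credal set built from nearest neighbors, and they report good empirical trade-offs. Their work raises a basic question: *how much of the accuracy lost to ambiguous labels can rejection recover, and at what cost?*

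We show that it recovers all of it, precisely when $\lambda\le(1-\gamma)/2$. From partial labels alone, one can learn a rule that satisfies, in expectation and uniformly over distributions,

$$
\mathbb P(\text{wrong prediction})+\frac{1-\gamma}{2}\,\mathbb P(\text{rejection})\le\mathrm{OPT}+o(1).
$$

For $\gamma>0$, no larger coefficient is possible. For example, with $\gamma=0.6$ and $\mathrm{OPT}=5\%$, the classical guarantee is an error of $12.5\%$. Ours is that the error plus one fifth of the rejection rate is asymptotically at most $5\%$.

**Contributions.** Our results are the following.

- *Sharp threshold.* A learner that pays $\lambda$ per rejection can compete with supervised rules that pay $\mu$ if and only if $\lambda\le(1-\gamma)\mu$. Ordinary classifiers correspond to $\mu=1/2$.
- *Minimax rates.* Our main result, Theorem 4.4, gives upper and lower bounds that match up to logarithmic factors, simultaneously in $n,d,\gamma,\lambda$, and $\mu$. They exhibit the exponent $2/3$ at the threshold.
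- *Efficient learning.* Polynomially many calls to a cost-sensitive classification oracle suffice, up to and including the threshold (Theorem 4.6).
- *Arbitrary noise models.* Every model of the candidate sets has an explicit critical cost, below which the rate is $O(d\log n/n)$ (Theorem 5.1).

**Structure of the paper.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the method and the main theorem. Section 5 treats other noise models, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

Section 2.1 covers guarantees for PLL. Section 2.2 covers reject options and the origins of our techniques.

### 2.1 Partial-Label Learning

Cour et al. (2011) show that the probability of predicting outside the candidate set lies between $1-\gamma$ times the true error and the true error. This yields the factor $1/(1-\gamma)$ above. Liu & Dietterich (2014) give sample complexity bounds for the realizable case.

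Other guarantees impose more structure. Loss corrections use knowledge of the candidate-generating process (Cid-Sueiro, 2012). Feng et al. (2020) and Wu et al. (2023) restrict its form, and Katz-Samuels et al. (2019) use a mutual contamination model. Lv et al. (2020) and Cabannes et al. (2020) recover the Bayes classifier under conditions that make it identifiable. Fuchs et al. (2025) analyze their nearest-neighbor classifier under a particular distribution of the neighbors' candidate sets, but do not bound the excess risk of its reject option.

We assume only a bound on the ambiguity degree and compete with an arbitrary, possibly misspecified class.

### 2.2 Reject Options

The cost-based reject option goes back to Chow (1970). Herbei & Wegkamp (2006) prove rates under margin conditions, and Jiang (2026) determines the realizable minimax risk of binary classes.

The closest results to ours concern exact labels. Bousquet & Zhivotovskiy (2021) show that a learner with rejection cost $\lambda<1/2$ competes with a binary VC class at rate $\tilde O(d/((1-2\lambda)n))$. Neu & Zhivotovskiy (2020) prove online and multiclass counterparts and a lower bound. These rates correspond to $\gamma=0$ and $\mu=1/2$ in Theorem 4.4. With exact labels, the rejection cost affects only the speed of learning. With partial labels, the losses of the hypotheses cannot be estimated, and the cost decides whether learning is possible.

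Our algorithm uses exponential weights (Vovk, 1990; Littlestone & Warmuth, 1994) with a minimax step in the tradition of Blackwell (1956). Choosing actions and loss estimates jointly in such a step also appears in partial monitoring (Lattimore & Szepesvári, 2020). Blanc (2026) combines observable linear bounds with minimax duality to learn under adversarial corruption. Our oracle-efficient learner adapts the boosting argument of Hébert-Johnson et al. (2018), with decision-dependent tests as in Gopalan et al. (2023). To our knowledge, the threshold, the rates for $\gamma>0$, and the constructions that establish them are new.

## 3 Problem Statement and Notations

This section defines the learning problem and describes what candidate sets reveal about errors. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

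### 3.1 Agnostic PLL with Reject Option

Let $\mathcal X$ be an instance space, $\mathcal Y=[l]$ with $l\ge2$ the labels, and $\mathcal A=\mathcal Y\cup\{\bot\}$ the actions, where $\bot$ means rejection. A *local law* $P$ is a distribution of a pair $(Y,S)$ with $Y\in S\subseteq\mathcal Y$. We write $P_S$ for the marginal of $S$ and $e_a(P)=P(Y\ne a)$ for the error of label $a$.

A *noise model* $\mathcal K$ is a nonempty set of local laws. A distribution $\mathbb P$ of $(X,Y,S)$ *follows* $\mathcal K$ if the conditional law $P_x$ of $(Y,S)$ given $X=x$ lies in $\mathcal K$ for almost every $x$. The dependence on $x$ is unrestricted. Unless another model is specified, we use the following one.

**Assumption 3.1.** Fix $\gamma\in[0,1)$ and let $\theta=1-\gamma$. The noise model $\mathcal K_\gamma$ consists of all local laws with $P(a\in S,\,Y=y)\le\gamma\,P(Y=y)$ for all labels $a\ne y$.

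At rejection cost $\lambda$, the local loss is $L_\lambda(a,P)=e_a(P)$ for labels and $L_\lambda(\bot,P)=\lambda$. It extends linearly to distributions on $\mathcal A$. A rule $\Gamma:\mathcal X\to\mathcal A$ has risk

$$
\mathcal R_\lambda(\Gamma)=\mathbb E\,L_\lambda(\Gamma(X),P_X)=\mathbb P(\Gamma(X)\notin\{Y,\bot\})+\lambda\,\mathbb P(\Gamma(X)=\bot).
$$

This is the risk of Fuchs et al. (2025), with errors counted against the hidden label as in their experiments.

The benchmark is a class $\mathcal H\subseteq\mathcal A^{\mathcal X}$ whose members pay $\mu$ per rejection. Throughout, $0<\lambda\le\mu\le1/2$. If $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, then $\mathcal R_\mu(h)=\mathbb P(h(X)\neq Y)$ and we take $\mu=1/2$. To avoid measurability questions, we take $\mathcal H$ to be a countable class of measurable rules.

A learner sees $n$ independent copies of $(X,S)$ and outputs a rule $\hat\Gamma$. It may randomize, its output need not lie in $\mathcal H$, and it knows $\mathcal H$, the costs, and the noise model. The minimax excess risk is

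$$
\mathcal E_n(\mathcal H)=\inf_{\text{learners}}\ \sup_{\mathbb P\text{ follows }\mathcal K}\Big(\mathbb E\,\mathcal R_\lambda(\hat\Gamma)-\inf_{h\in\mathcal H}\mathcal R_\mu(h)\Big).
$$

The *Natarajan dimension* of $\mathcal H$ is the largest number of points at which one can fix two distinct actions each so that $\mathcal H$ realizes every choice between them. For $d\ge1$, let $\mathcal E_n(d)$ be the supremum of $\mathcal E_n(\mathcal H)$ over all instance spaces and classes of dimension at most $d$.

### 3.2 Plausibility and Error

In Dempster–Shafer terminology, the law of $S$ is a basic probability assignment, and $P(a\in S)$ is the plausibility of label $a$. Let $Z_a=\mathbf 1\{a\notin S\}$ and let $u_a=\mathbb E_PZ_a$ be one minus the plausibility. The true label is never excluded, and an incorrect label is excluded with probability at least $\theta$. Hence, as observed by Cour et al. (2011),

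$$
\theta\,e_a(P)\le u_a\le e_a(P)\qquad\text{for all }P\in\mathcal K_\gamma. \tag{1}
$$

**Example 3.2** (Unresolvable ambiguity). Let $\gamma=1/2$ and let $S$ be uniform on $\{1\},\{2\},\{1,2\}$. The set $\{1,2\}$ may always hide label 1, or it may always hide label 2. Both explanations satisfy Assumption 3.1, and the best label has error $1/3$ in both. Any randomized guess has error at least $1/2$ in one of them.

Inequality (1) suggests the threshold. If all $u_a\ge\lambda$, rejection is as good as any label. If some $u_a\le\theta\mu$, then $e_a\le\mu$, and label $a$ is as good as any benchmark action. For $\lambda\le\theta\mu$, one of these cases always applies.

This observation does not yet give a learner. Without smoothness, the plausibilities at a new instance cannot be estimated at any uniform rate, and $\mathcal H$ places no restriction on them. Section 4 shows how to do without such estimates.

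## 4 Our Method: CERT-PLL

CERT-PLL works with observable upper bounds on the *difference* between its own loss and that of each hypothesis. It chooses these bounds together with its action. Section 4.1 gives the algorithm for a general noise model, and Section 4.2 instantiates it for $\mathcal K_\gamma$. Section 4.3 states the main theorem, and Section 4.4 addresses computation.

### 4.1 Making Predictions

**Definition 4.1.** A *certificate* for $\mathcal K$ consists of a distribution $\pi$ on $\mathcal A$ and functions $f_b:2^{\mathcal Y}\to\mathbb R$, $b\in\mathcal A$, such that

$$
L_\lambda(\pi,P)-L_\mu(b,P)\le\mathbb E_Pf_b(S)\qquad\text{for all }P\in\mathcal K,\ b\in\mathcal A. \tag{2}
$$

For $\eta>0$, its *score* under a distribution $q$ on $2^{\mathcal Y}$ is $\max_b\eta^{-1}\log\mathbb E_q\exp(\eta f_b(S))$. A finite family of certificates is *$(\eta,\rho)$-complete* if, for every $q$, some member has score at most $\rho$.

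**Algorithm 1 (CERT-PLL).**

*Input:* examples $(X_i,S_i)_{i\le n}$, a class $\mathcal H$, and an $(\eta,\rho)$-complete family $(\pi^j,f^j)_j$.

1. Form $\mathcal H'\subseteq\mathcal H$ by keeping one hypothesis for each pattern on the first $\lfloor n/2\rfloor$ instances. Set $w(h)=1$ for all $h\in\mathcal H'$.
2. For each remaining index $i$, in order:
   - For $x\in\mathcal X$, let $m_x(b)$ be the fraction of the total weight on hypotheses with $h(x)=b$. As a fixed function of $m_x$, choose a probability vector $\nu(x)$ such that
   $$
   \sum_j\nu_j(x)\sum_{b\in\mathcal A}m_x(b)\exp(\eta f_b^j(s))\le\exp(\eta\rho)\qquad\text{for all }s\subseteq\mathcal Y. \tag{3}
   $$
   - Define $\pi_i(x)=\sum_j\nu_j(x)\pi^j$ and $F_i(h)=\sum_j\nu_j(X_i)f^j_{h(X_i)}(S_i)$.
   - Multiply each weight $w(h)$ by $\exp(\eta F_i(h))$.
3. Choose one of these indices $i$ uniformly at random. At $x$, draw $\hat\Gamma(x)$ from $\pi_i(x)$.

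A single uniform random number can be used for the draws at all $x$, so the output is an ordinary rule.

**Lemma 4.2.** *For any noise model and any $(\eta,\rho)$-complete family, system (3) is always feasible. If $\mathcal H$ has Natarajan dimension at most $d$ and $n\ge2$, then*

$$
\mathbb E\,\mathcal R_\lambda(\hat\Gamma)-\inf_{h\in\mathcal H}\mathcal R_\mu(h)\le\rho+C\Big(1+\frac1\eta\Big)\frac{d\log(nl)}n.
$$

### 4.2 Proposed Reject Option

For $\mathcal K_\gamma$, we use two kinds of certificates.

1. **Reject.** The action is $\bot$. We set $f_b=\lambda-Z_b$ for labels $b$, and $f_\bot=\lambda-\mu$.
2. **Accept $a$ with hedge $t\in[0,1]$.** The action is label $a$ with probability $1-t$ and $\bot$ with probability $t$. With $b$ ranging over the labels other than $a$, we set
$$
f_a=t(\lambda-Z_a),\qquad f_\bot=\frac{1-t}{\theta}Z_a+t\lambda-\mu,\qquad f_b=\frac{2-t}{\theta}Z_a+t\lambda-1.
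$$

Both kinds satisfy (2), by (1) and the inequality $e_b\ge1-e_a$ for $b\ne a$. For $t=0$, we have $f_a=0$. Thus, no bias arises where the learner agrees with a hypothesis.

We measure the signed distance from the threshold by $\kappa$ and define a function $\psi$:

$$
\kappa=\frac{\lambda-\theta\mu}{\lambda+\theta\mu},\qquad\psi(z)=\begin{cases}z^2/(\gamma+z)&\text{if }z>0,\\0&\text{otherwise.}\end{cases}
$$

Since $0<\lambda\le\mu$, we have $-1<\kappa\le\gamma/(1+\theta)$.

**Lemma 4.3.** *For every $\tau\in(0,1/2]$, some family of at most $2l+1$ of the above certificates is $(\eta,\rho)$-complete with $\eta=\theta\tau/2$ and $\rho=84\lambda\,\psi(\kappa+\tau)$.*

The hedge makes $\rho$ quadratic near the threshold. When an accepted label is slightly worse than the benchmark, rejecting gains about $\mu-\lambda\approx\gamma\mu$, so a small rejection probability compensates. When the label is slightly better than rejection, the same hedge costs only a product of two small quantities.

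### 4.3 Consistency and Minimax Rates

Our main theorem shows that the resulting learner is optimal up to logarithmic factors in every regime.

**Theorem 4.4.** *Let $l\ge2$, $n,d\ge1$, $\gamma\in[0,1)$, and $0<\lambda\le\mu\le1/2$. Define*

$$
\varepsilon=\frac{d}{\theta\lambda n},\qquad\delta_*=\max\big\{\kappa_-,\ \varepsilon^{1/2},\ (\gamma\varepsilon)^{1/3}\big\},\qquad r=\min\Big\{1,\frac{\varepsilon}{\delta_*}\Big\}.
$$

*Under Assumption 3.1,*

$$
c\,\lambda\Big(\psi(\kappa)+\frac{r}{\log(2n)}\Big)\le\mathcal E_n(d)\le C\,\lambda\big(\psi(\kappa)+r\log(nl)\big).
$$

*For $\mu=1/2$, the lower bound holds already for classes that never reject.*

Table 1 lists the regimes for fixed costs and large $n$.

| Regime | Minimax excess risk |
|---|---|
| $\lambda<(1-\gamma)\mu$ | $d/(\theta\kappa_-n)$ |
| $\lambda=(1-\gamma)\mu$ and $\gamma>0$ | $(\lambda/\gamma)^{1/3}\,\big(d/(\theta n)\big)^{2/3}$ |
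| $\lambda=\mu$ and $\gamma=0$ | $(\lambda d/n)^{1/2}$ |
| $\lambda>(1-\gamma)\mu$ | $\lambda\kappa^2/\gamma$ |

*Table 1: Orders of $\mathcal E_n(d)$. The first three rows omit logarithmic factors.*

For benchmarks that never reject, the threshold is the same for every nontrivial class.

**Corollary 4.5.** *Let $\lambda\in(0,1/2]$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have finite Natarajan dimension and at least two elements. Then $\limsup_n\mathcal E_n(\mathcal H)\le0$ if and only if $\gamma+2\lambda\le1$.*

We note three consequences.

- At $\lambda=\theta/2$, the expected probability of a wrong prediction is at most $\mathrm{OPT}+o(1)$. The expected rejection rate is at most $2\,\mathrm{OPT}/\theta+o(1)$.
- Rejection is necessary whenever $\gamma>0$. A rule that never rejects has the same risk at $\lambda=1/2$, where Corollary 4.5 gives impossibility.
- If the learner and a rejecting benchmark pay the same cost $\lambda=\mu$, an excess risk of order $\lambda\gamma$ is unavoidable. Under Assumption 3.1 alone, no method is therefore consistent for the reject-option risk when $\gamma>0$.

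### 4.4 Runtime Complexity

For the certificates of Section 4.2, each $\exp(\eta f_b)$ is affine in one indicator $Z_a$. The left side of (3) thus has the form $c_0(\nu)+\sum_ac_a(\nu)Z_a$, with coefficients linear in $\nu$. Its maximum over $s$ is $c_0(\nu)+\sum_ac_a(\nu)_+$. Hence, (3) is a linear program with $O(l)$ variables and constraints.

The set $\mathcal H'$ can still be exponential in $d$. The next result avoids enumerating it, at the expense of a slower rate. A *cost-sensitive oracle* takes points $x_i$ and vectors $c_i\in\mathbb R^{\mathcal A}$ and returns an $h\in\mathcal H$ minimizing $\sum_ic_i(h(x_i))$.

**Theorem 4.6.** *Let $\lambda\le\theta\mu$ and $\zeta,\delta\in(0,1)$, and let $\mathcal H$ have Natarajan dimension at most $d$. There is a deterministic learner whose output satisfies $\mathcal R_\lambda(\hat\Gamma)\le\inf_h\mathcal R_\mu(h)+\zeta$ with probability at least $1-\delta$. It makes at most $1+4l/(\theta\zeta)^2$ oracle calls, each on $\tilde O\big((d+\log(1/\delta))/(\theta\zeta)^2\big)$ fresh examples. Its other work consists of polynomially many arithmetic operations and evaluations of hypotheses.*

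## 5 Arbitrary Noise Models

A sharp threshold exists for every noise model. Let $\bar{\mathcal K}$ be the closed convex hull of $\mathcal K$. With $\inf\emptyset=\infty$, define the *critical cost*

$$
\lambda_c=\inf\big\{e_a(P):\ a\in\mathcal Y,\ \ P,P'\in\bar{\mathcal K},\ \ P_S=P'_S,\ \ e_a(P')>\mu\big\}.
$$

It measures how accurate a label can be while the same candidate-set distribution also allows its error to exceed $\mu$.

**Theorem 5.1.** *Let $\mathcal K$ be any noise model, $d\ge1$, and $0<\lambda\le\mu\le1/2$.*

1. *If $\lambda<\lambda_c$, then $\mathcal E_n(d)\le C_{\mathcal K,\lambda,\mu}\,d\log(nl)/n$.*
2. *If $\lambda=\lambda_c$, then $\limsup_n\mathcal E_n(d)\le0$.*
3. *If $\lambda>\lambda_c$, then $\inf_n\mathcal E_n(d)>0$.*

**Example 5.2** (Deterministic labels). For $\gamma>0$, Theorems 4.4 and 5.1 give $\lambda_c=\theta\mu$ for $\mathcal K_\gamma$. Now restrict $\mathcal K_\gamma$ to laws under which $Y$ is constant, so that the true label is a function of $X$. This function is identifiable, since its value is the only label of plausibility one. Yet the convex hull is still $\mathcal K_\gamma$, so the threshold for uniform guarantees does not move.

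**Example 5.3** (Two-sided bounds). Suppose that each incorrect label is a candidate with probability in $[\gamma_0,\gamma]$. Then $(1-\gamma)e_a\le u_a\le(1-\gamma_0)e_a$, which gives $\lambda_c\ge\mu(1-\gamma)/(1-\gamma_0)$. If the inclusion probabilities are nearly constant, the critical cost is thus close to $\mu$ or larger, even when candidate sets are large.

## 6 Conclusions

A reject option lets a learner with partial labels compete with the best supervised rule in a misspecified class. Under ambiguity degree $\gamma$, the rejection cost must be discounted by exactly the factor $1-\gamma$. We determined the minimax excess risk below, at, and above this threshold, and found the threshold for every other noise model. It remains open to close the logarithmic gap in Theorem 4.4 and to attain its rates with an oracle-efficient algorithm.

## References

- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
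- G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- V. Cabannes, A. Rudi, and F. Bach. Structured prediction with partial labelling through the infimum loss. *ICML*, 2020.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.
- J. Cid-Sueiro. Proper losses for learning from partial labels. *NeurIPS*, 2012.
- T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 2011.
- L. Feng et al. Provably consistent partial-label learning. *NeurIPS*, 2020.
- T. Fuchs, F. Kalinke, and K. Böhm. Partial-label learning with a reject option. *TMLR*, 2025. arXiv:2402.00592.
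- P. Gopalan, L. Hu, M. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- R. Herbei and M. Wegkamp. Classification with reject option. *Canad. J. Statist.*, 2006.
- Y. Jiang. Answer or abstain: The sample cost of a confidence threshold. arXiv:2611.40653, 2026.
- J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.
- T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 1994.
- L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.
- J. Lv et al. Progressive identification of true labels for partial-label learning. *ICML*, 2020.
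- B. K. Natarajan. On learning sets and functions. *Machine Learning*, 1989.
- G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. *COLT*, 2020.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- Z. Wu, J. Lv, and M. Sugiyama. Learning with proper partial labels. *Neural Computation*, 2023.

## A Proofs

Appendices A.1 and A.2 prove the two lemmas. Appendix A.3 proves the main theorem and its corollary. Appendices A.4 and A.5 prove Theorems 4.6 and 5.1.

### A.1 Proof of Lemma 4.2

**Feasibility.** Fix a distribution $m$ on $\mathcal A$ and consider the finite game with payoff $G(j,s)=\sum_bm(b)\exp(\eta f^j_b(s))$. By completeness, every distribution $q$ of $s$ admits a $j$ with $\mathbb E_qG(j,S)\le\exp(\eta\rho)$. The minimax theorem gives a solution of (3). Since $\mathcal H'$ and $2^{\mathcal Y}$ are finite, only finitely many vectors $m_x$ can occur during a run, so the selection is measurable.

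**Competing with $\mathcal H'$.** Condition on the first $\lfloor n/2\rfloor$ examples and let $n'=\lceil n/2\rceil$. By Jensen's inequality and (3), round $i$ multiplies the total weight by

$$
\sum_bm_{X_i}(b)\exp\Big(\eta\sum_j\nu_j(X_i)f_b^j(S_i)\Big)\le\exp(\eta\rho).
$$

The final weight of any $h'\in\mathcal H'$ is at most the final total weight. Therefore,

$$
\sum_iF_i(h')\le n'\rho+\eta^{-1}\log|\mathcal H'|.
$$

Given $X_i$ and the earlier examples, $\nu(X_i)$ is fixed and $(Y_i,S_i)$ has law $P_{X_i}\in\mathcal K$. By (2), the conditional expectation of $F_i(h')$ is at least $L_\lambda(\pi_i(X_i),P_{X_i})-L_\mu(h'(X_i),P_{X_i})$. The function $\pi_i$ depends only on earlier examples. Taking expectations and averaging over $i$ yields

$$
\mathbb E\,\mathcal R_\lambda(\hat\Gamma)-\mathcal R_\mu(h')\le\rho+\frac{\log|\mathcal H'|}{\eta n'}.
$$

Theorem C.1 gives $\log|\mathcal H'|\le Cd\log(nl)$.

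**Passing to $\mathcal H$.** Fix $h\in\mathcal H$ and let $h'\in\mathcal H'$ be its representative. Losses lie in $[0,1]$, so $\mathcal R_\mu(h')\le\mathcal R_\mu(h)+\mathbb P(h'(X)\ne h(X))$. The set $\{h'\neq h\}$ contains none of the first $\lfloor n/2\rfloor$ instances. Apply Theorem C.2(i) to the sets $\{h''\ne h\}$, $h''\in\mathcal H$, whose number of patterns is bounded by Theorem C.1. The expected disagreement probability is at most $Cd\log(nl)/n$. Taking the infimum over $h$ completes the proof. ∎

### A.2 Proof of Lemma 4.3

Let $z=\kappa+\tau$. The family consists of the reject certificate and the $l$ accept certificates with $t=0$. If $0<z<\gamma/20$, it also contains the $l$ accept certificates with $t_*=20z/\gamma$.

Every function in these certificates has the form $f=k_0+kZ_b$ with $|k|\le2/\theta$, so $|\eta k|\le\tau$. Fix $q$ and write $u_b=\mathbb E_qZ_b$. Since $\exp(v)-1\le v+v^2$ for $|v|\le1$,

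$$
\eta^{-1}\log\mathbb E_q\exp(\eta f)\le k_0+\eta^{-1}u_b\big(\exp(\eta k)-1\big)\le k_0+(k+\tau|k|)u_b. \tag{4}
$$

Let $a$ minimize $u_a$ and put

$$
\alpha=\lambda-(1-\tau)u_a,\qquad\beta=(1+\tau)u_a/\theta-\mu.
$$

By (4), the reject certificate has score at most $\alpha_+$. For the certificate that accepts $a$ with hedge $t$, the bounds (4) for $f_a$, $f_\bot$, and $f_b$ are, respectively,

$$
t\alpha,\qquad(1-t)\beta-t(\mu-\lambda),\qquad(2-t)\beta-t(\mu-\lambda)+2\mu-1.
$$

As $\mu\le1/2$, its score is at most

$$
\max\{t\alpha,\ 2\beta_+-t(\mu-\lambda)\}. \tag{5}
$$

If $\alpha\le0$, rejecting has score at most zero. If $\beta\le0$, so does accepting $a$ with $t=0$.

Suppose now that $\alpha,\beta>0$, that is, $\theta\mu/(1+\tau)<u_a<\lambda/(1-\tau)$. The identity $(1+\tau)\lambda-(1-\tau)\theta\mu=(\lambda+\theta\mu)z$ gives

$$
z>0,\qquad\alpha\le(\lambda+\theta\mu)z,\qquad\beta\le2(\lambda+\theta\mu)z/\theta.
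$$

From $z>0$, we get $\kappa>-1/2$ and $\lambda+\theta\mu=2\lambda/(1+\kappa)\le4\lambda$. Hence, $\alpha\le4\lambda z$.

*Case $z\ge\gamma/20$.* Rejecting has score at most $4\lambda z\le84\lambda\psi(z)$.

*Case $z<\gamma/20$.* Here $\kappa<\gamma/20$, so

$$
\lambda=\theta\mu\,\frac{1+\kappa}{1-\kappa}\le\theta\mu\,(1+\gamma/2).
$$

It follows that $\mu-\lambda\ge\gamma\mu/2$ and $\beta\le5\mu z$. Thus, $2\beta\le10\mu z\le t_*(\mu-\lambda)$. By (5), accepting $a$ with hedge $t_*$ has score at most $t_*\alpha\le80\lambda z^2/\gamma\le84\lambda\psi(z)$. ∎

### A.3 Proof of Theorem 4.4 and Corollary 4.5

**Part (i): Upper bound.** If $\varepsilon\ge1$, then $r=1$, and always rejecting has excess risk at most $\lambda$. Otherwise, $n\ge2$ and $\delta_*<1$. Lemmas 4.2 and 4.3 with $\tau=\delta_*/2$ give

$$
\mathcal E_n(d)\le84\lambda\,\psi(\kappa+\delta_*/2)+C\lambda\,\frac{\varepsilon}{\delta_*}\log(nl).
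$$

If $\delta_*=\kappa_-$, the first term vanishes. Otherwise, $\delta_*$ equals $\varepsilon^{1/2}$ or $(\gamma\varepsilon)^{1/3}$. The bound $\psi(z)\le z$ in the former case and $\psi(z)\le z^2/\gamma$ in the latter give $\psi(\delta_*)\le\varepsilon/\delta_*$. Since $\psi$ is nondecreasing and $\psi(2z)\le4\psi(z)$,

$$
\psi(\kappa+\delta_*/2)\le4\psi(\kappa)+4\psi(\delta_*)\le4\psi(\kappa)+4\varepsilon/\delta_*.
$$

As $\varepsilon/\delta_*\le\varepsilon^{1/2}<1$, we have $r=\varepsilon/\delta_*$, and the upper bound follows.

**Part (ii): Two explanations of the same candidate sets.** For $k\in[\theta,1]$ and $v\in[0,1]$, define a law of $S$ by

$$
Q_v(\{2\})=\theta v,\qquad Q_v(\{1\})=k(1-v),\qquad Q_v(\{1,2\})=\gamma v+(1-k)(1-v).
$$

It is the marginal of the following two local laws, both with $Y\in\{1,2\}$.

- Under the *high law* $P_v^+$, we have $Y=2$ with probability $v$. The set $S$ equals $\{Y\}$ with probability $\theta$ if $Y=2$ and with probability $k$ if $Y=1$. Otherwise, $S=\{1,2\}$. This law lies in $\mathcal K_\gamma$ and has $e_1=v$.
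- Under the *low law* $P_v^-$, we draw $S\sim Q_v$ and set $Y=2$ exactly when $S=\{2\}$. It has $e_1=\theta v$ and lies in $\mathcal K_\gamma$ if $k(1-v)\ge\theta(1-\theta v)$.

The last condition holds for $k=1$ and $v\le1/(1+\theta)$. It also holds for $k=\min\{1,2\theta\}$ and $v\le1/2$.

Let $b_*=\bot$ if $\mu<1/2$, and let $b_*=2$ if $\mu=1/2$. Suppose that $\delta\in(0,1)$, $v_0$, and $v_1$ satisfy

$$
\theta v_0\le(1-\delta)\lambda,\qquad v_1=(1+\delta)\mu,\qquad\lambda\ge(1-\gamma-4\delta)\mu. \tag{6}
$$

Consider a distribution $\pi$ on $\mathcal A$ that puts mass $T$ on actions other than label 1. Under $P^-_{v_0}$, each such action costs at least $\lambda$. Under $P^+_{v_1}$, each costs at least $\min\{\lambda,1-v_1\}\ge(1-\gamma-4\delta)\mu$, and $b_*$ costs the benchmark at most $\mu$. Consequently,

$$
L_\lambda(\pi,P^-_{v_0})-L_\mu(1,P^-_{v_0})\ge\lambda\delta T, \tag{7}
$$

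$$
L_\lambda(\pi,P^+_{v_1})-L_\mu(b_*,P^+_{v_1})\ge\mu\big(\delta-(\gamma+5\delta)T\big). \tag{8}
$$

**Part (iii): The term $\lambda\psi(\kappa)$.** Let $\kappa>0$. Take $k=1$, $\delta=\kappa$, and $v_0=v_1=v=(1+\kappa)\mu$. Then $\theta v=(1-\kappa)\lambda$ and $\lambda\ge\theta\mu$, so (6) holds. Also, $v\le1/(1+\theta)$ because $\kappa\le\gamma/(1+\theta)$ and $\mu\le1/2$.

Concentrate $X$ on a point at which $\mathcal H$ takes both values $1$ and $b_*$. The laws $P_v^-$ and $P_v^+$ generate identically distributed data. Every learner therefore has the same probability $T$ of not predicting 1 under both.

If $T\ge\delta/(2(\gamma+5\delta))$, then (7) is at least $\lambda\psi(\delta)/10$. Otherwise, (8) is at least $\mu\delta/2\ge\lambda\psi(\delta)/2$. Hence,

$$
\mathcal E_n(\mathcal H)\ge\lambda\psi(\kappa)/10\qquad\text{for all }n. \tag{9}
$$

**Part (iv): The statistical term.** Let $\delta=\min\{1/2,\delta_*\}$, so that $\delta\ge\kappa_-/2$. Set

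$$
k=\min\{1,2\theta\},\qquad v_0=(1-\delta)\min\{\mu,\lambda/\theta\},\qquad v_1=(1+\delta)\mu.
$$

We have

$$
\min\{\mu,\lambda/\theta\}=\mu\,\frac{1-\kappa_-}{1+\kappa_-}\ge(1-4\delta)\mu.
$$

Thus, (6) holds, $0<v_0\le\mu$, and $v_0\ge(1-5\delta)\mu$. With $C_0$ from Lemma B.1 and $M=\log(7/\delta)$, let

$$
N=\Big\lceil\max\Big\{\frac{3\mu(\gamma+5\delta)}{\lambda\delta},\ \frac{2C_0\,n\theta\mu\delta^2M}{d}\Big\}\Big\rceil.
$$

*The construction.* Let $X$ be uniform on $[d]\times[N]$. For $\sigma\in\{0,1,\dots,N\}^d$, define $h_\sigma(i,j)=b_*$ if $\sigma_i=j$ and $h_\sigma(i,j)=1$ otherwise. The class of all $h_\sigma$ has Natarajan dimension at most $d$, since no member takes the value $b_*$ twice in one block $\{i\}\times[N]$.

The distribution $\mathbb P_\sigma$ has local law $P^+_{v_1}$ at the points $(i,j)$ with $\sigma_i=j$, and $P^-_{v_0}$ elsewhere. Draw the coordinates of $\sigma$ independently, giving probability $1/2$ to $0$ and probability $1/(2N)$ to each $j\in[N]$.

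*Comparing two neighboring distributions.* Fix a learner and a point $(i,j)$. Let $T^0$ and $T^1$ be the probabilities of $\hat\Gamma(i,j)\ne1$ given $\sigma_i=0$ and $\sigma_i=j$, respectively. Given the other coordinates of $\sigma$, the two data distributions differ only at $(i,j)$, where $S$ has law $Q_{v_0}$ or $Q_{v_1}$.

A draw from $Q_v$ can be simulated from a Bernoulli$(v)$ bit that is revealed with probability $k$:

- If the bit is hidden, output $\{1,2\}$.
- If it is revealed and equals 0, output $\{1\}$.
- If it is revealed and equals 1, output $\{2\}$ with probability $\theta/k$, and $\{1,2\}$ otherwise.

This procedure does not depend on $v$. Each training example reveals a bit at $(i,j)$ with probability $\omega=k/(dN)\le2\theta/(dN)$. Examples that reveal no such bit have the same conditional law in both cases. The choice of $N$ ensures $n\omega\mu\delta^2\le1/(C_0M)$. Applying Lemma B.1 and averaging over the other coordinates gives

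$$
T^1\le3T^0+\delta/7. \tag{10}
$$

*Averaging the excess loss.* Compare the learner with $h_\sigma$ at $(i,j)$. If $\sigma_i\notin\{0,j\}$, the excess loss is nonnegative by (7). Using (7), (8), (10), and $\gamma+5\delta\le7/2$, its average over $\sigma$ is at least

$$
\frac{\lambda\delta T^0}{2}+\frac{\mu}{2N}\Big(\frac\delta2-3(\gamma+5\delta)T^0\Big)\ge\frac{\mu\delta}{4N}.
$$

The last step uses the first term in the definition of $N$. That term exceeds one, so rounding up at most doubles the maximum. Averaging over all points yields

$$
\mathcal E_n(d)\ge\frac{\mu\delta}{4N}\ge c\,\lambda\min\Big\{\psi(\delta),\ \frac{\varepsilon}{\delta M}\Big\}.
$$

If $\delta=\delta_*$, then $\delta^2\ge\varepsilon$ and $\delta^3\ge\gamma\varepsilon$, so $\psi(\delta)\ge\varepsilon/(2\delta_*)$. Otherwise, $\delta=1/2$ and $\psi(\delta)\ge1/6$. In both cases, $\varepsilon/\delta\ge r$. Finally, $\varepsilon\ge2/n$ implies $M\le C\log(2n)$. Therefore, $\mathcal E_n(d)\ge c\lambda r/\log(2n)$.

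Together with (9), this proves the lower bound. For $\mu=1/2$, we have $b_*=2$, so neither construction needs a rejecting hypothesis.

**Part (v): Corollary 4.5.** Take $\mu=1/2$. If $\gamma+2\lambda\le1$, then $\kappa\le0$, and the upper bound tends to zero because $r\le\varepsilon^{1/2}$. Otherwise, choose a point at which two members of $\mathcal H$ differ, rename their labels as 1 and 2, and apply (9). ∎

### A.4 Proof of Theorem 4.6

The learner maintains a forecast $\hat u:\mathcal X\to[0,1]^l$ of the vector $Z=(Z_a)_a$, with all coordinates initially $1/2$. The associated rule $\Gamma$ selects a label $a$ minimizing $\hat u_a(x)$. It predicts $a$ if $\hat u_a(x)<\lambda$ and rejects otherwise.

Let $\mathbf 1_a$ be the $a$-th unit vector. We define vectors $g_b(x)\in\mathbb R^l$ for $b\in\mathcal A$.

- If $\Gamma(x)=\bot$, let $g_\bot=0$ and $g_b=-\mathbf 1_b$ for labels $b$.
- If $\Gamma(x)=a$, let $g_a=0$, $g_\bot=\mathbf 1_a/\theta$, and $g_b=2\cdot\mathbf 1_a/\theta$ for labels $b\ne a$.

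Write $u=\mathbb E[Z\mid X=x]$. In the first case, $\lambda-\mu\le0$ and $\lambda-e_b\le\hat u_b-u_b$. In the second, $\hat u_a<\theta\mu$ gives $e_a-\mu\le(u_a-\hat u_a)/\theta$, and $e_a-e_b\le2e_a-1\le2(e_a-\mu)$ for $b\neq a$. Hence, for every $h\in\mathcal H$,

$$
\mathcal R_\lambda(\Gamma)-\mathcal R_\mu(h)\le J(h):=\mathbb E\big\langle g_{h(X)}(X),\,Z-\hat u(X)\big\rangle.
$$

In each round, the learner draws a fresh sample and calls the oracle to find an $h$ maximizing the empirical version $\hat J$. The summands are bounded by $2/\theta$. By Theorems C.1 and C.2(ii) and a union bound, the stated sample size ensures $\sup_h|\hat J(h)-J(h)|\le\zeta/4$ in all allowed rounds with probability at least $1-\delta$. We work on this event.

If $\hat J(h)\le3\zeta/4$, the learner returns $\Gamma$, whose excess risk is then at most $\zeta$.

Otherwise, $J(h)\ge\zeta/2$. The learner replaces $\hat u(x)$ by the projection of $\hat u(x)+s\,g_{h(x)}(x)$ onto $[0,1]^l$, where $s=\zeta\theta^2/8$. Projection does not increase the distance to $Z$. Thus, $\mathbb E\|Z-\hat u(X)\|_2^2$ decreases by at least

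$$
2sJ(h)-4s^2/\theta^2\ge\zeta^2\theta^2/16.
$$

This potential starts at $l/4$ and is nonnegative, so there are at most $4l/(\theta\zeta)^2$ updates. Outside the event above, the learner stops when its allowed rounds are used up. To evaluate the final rule at a point, one replays the updates there. ∎

### A.5 Proof of Theorem 5.1

**Part 1.** If some label $a$ satisfies $e_a\le\mu$ throughout $\bar{\mathcal K}$, then always predicting $a$ has excess risk at most zero. We may therefore assume that each label $a$ has a law $P^a\in\bar{\mathcal K}$ with $e_a(P^a)>\mu$.

For a distribution $q$ on $2^{\mathcal Y}$, let $\bar{\mathcal K}(q)=\{P\in\bar{\mathcal K}:P_S=q\}$, which may be empty. At least one of the following holds:

- (R) $e_b(P)>\lambda$ for all labels $b$ and all $P\in\bar{\mathcal K}(q)$.
- (A) Some label $a$ has $e_a(P)<\mu$ for all $P\in\bar{\mathcal K}(q)$.

Indeed, if both fail, there are $a$ and $P,P'\in\bar{\mathcal K}(q)$ with $e_a(P)\le\lambda<\lambda_c$ and $e_a(P')\ge\mu$. For small $t>0$, the pair $(1-t)P+tP^a$ and $(1-t)P'+tP^a$ then contradicts the definition of $\lambda_c$.

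In case (R), choose the action $\bot$, set $f_\bot=0$, and obtain $f_b$ from Lemma B.2 with $\varphi=\lambda-e_b$. In case (A), choose the action $a$, set $f_a=0$, obtain $f_\bot$ from Lemma B.2 with $\varphi=e_a-\mu$, and set $f_b=2f_\bot$ for the other labels. These are certificates, because $\lambda\le\mu$ and $e_a-e_b\le2(e_a-\mu)$.

Each $f_b$ is identically zero or has negative mean under $q$. Hence, for some $\eta_q>0$, all nonzero $f_b$ satisfy $\mathbb E_q\exp(\eta_qf_b)<1$. This persists in a neighborhood of $q$ and, by Jensen's inequality, for all smaller positive $\eta$.

By compactness, finitely many such neighborhoods cover all distributions on $2^{\mathcal Y}$. We obtain an $(\eta,0)$-complete family, with $\eta>0$ depending only on $\mathcal K,\lambda,\mu$. Lemma 4.2 gives the claim for $n\ge2$, and $n=1$ is trivial.

**Part 2.** Apply Part 1 at a cost $\lambda'\in(0,\lambda)$ and use $\mathcal R_\lambda\le\mathcal R_{\lambda'}+\lambda-\lambda'$. Let $n\to\infty$ and then $\lambda'\uparrow\lambda$.

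**Part 3.** Choose $a$ and $P,P'\in\bar{\mathcal K}$ with $P_S=P'_S$, $e_a(P)<\lambda$, and $e_a(P')>\mu$. Let $X$ be uniform on $[N]$, and let $\mathcal H$ consist of the two constant rules $a$ and $\bot$.

First consider the two experiments in which $(Y,S)$ is independent of $X$ and has law $P$ or $P'$. A learner has the same probability $T$ of not predicting $a$ in both. Under $P$, every other action costs at least $\lambda$, so the excess risk over the constant $a$ is at least $T(\lambda-e_a(P))$. Under $P'$, the excess risk over the constant $\bot$ is at least $(1-T)e_a(P')-\mu$. The larger of these two quantities is at least some $c_0>0$ that does not depend on $T$, $n$, or $N$.

These experiments need not follow $\mathcal K$, so we approximate them. Choose a finite mixture $\sum_jw_jP_j$ with $P_j\in\mathcal K$ that is within total variation distance $1/N$ of $P$. Independently assign each point of $[N]$ the local law $P_j$ with probability $w_j$. Every assignment follows $\mathcal K$.

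Conditional on the $n$ training instances and the test instance being distinct, their pairs $(Y,S)$ are independent draws from the mixture. Averaged over assignments, the joint law of all $n+1$ examples is thus within total variation distance $C(n+1)^2/N$ of the experiment for $P$. The same construction applies to $P'$.

Since losses are bounded, every learner has excess risk at least $c_0-C(n+1)^2/N$ under some distribution that follows $\mathcal K$. Letting $N\to\infty$ gives $\mathcal E_n(d)\ge c_0$. ∎

## B Auxiliary Results

The first lemma compares probabilities of rare events. Such a comparison is needed because, near the threshold, a learner may reject with very small probability.

**Lemma B.1.** *There is an absolute constant $C_0$ with the following property. Let $\delta,\mu\in(0,1/2]$, $M=\log(7/\delta)$, $v_1=(1+\delta)\mu$, and $0<v_0\le\mu$ with $v_0\ge(1-5\delta)\mu$. Under $\mathbb Q_j$, $j\in\{0,1\}$, each of $n$ independent observations reveals a Bernoulli$(v_j)$ bit with probability $\omega$ and is blank otherwise. If $n\omega\mu\delta^2\le1/(C_0M)$, then every event $E$ determined by the observations and independent randomness satisfies*

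$$
\mathbb Q_1(E)\le3\,\mathbb Q_0(E)+\delta/7.
$$

*Proof.* Let $\Lambda=d\mathbb Q_1/d\mathbb Q_0$. It suffices to show that $\mathbb Q_1(\Lambda>3)\le\delta/7$.

Suppose that $\delta\ge1/10$. We have $\Lambda\le1$ unless some revealed bit equals 1. Under $\mathbb Q_1$, this happens with probability at most $n\omega v_1\le150\,n\omega\mu\delta^2$. For large $C_0$, this is at most $1/70\le\delta/7$.

Suppose that $\delta<1/10$. Then $v_0\ge\mu/2$ and $v_1-v_0\le6\mu\delta$. Write the likelihood ratio of one observation as $1+\xi$. We have $\mathbb E_0\xi=0$, $|\xi|\le12\delta$, and

$$
\mathbb E_0\xi^2=\frac{\omega(v_1-v_0)^2}{v_0(1-v_0)}\le144\,\omega\mu\delta^2.
$$

Let $p=2M+1$. Then $2\le p\le3M$, and $p\delta\le1$ because $\delta<1/10$. Taylor's theorem gives $(1+\xi)^p\le1+p\xi+\exp(12)\,p^2\xi^2$. For large $C_0$, it follows that

$$
\mathbb E_0\Lambda^p\le\exp\big(Cn\omega\mu\delta^2p^2\big)\le\exp(M).
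$$

By Markov's inequality, $\mathbb Q_1(\Lambda>3)\le3^{-(p-1)}\,\mathbb E_0\Lambda^p\le\exp(-M)=\delta/7$. ∎

**Lemma B.2.** *Let $q$ be a distribution on $2^{\mathcal Y}$, and let $\varphi$ be an affine function on $\bar{\mathcal K}$ that is negative on $\bar{\mathcal K}(q)$. Then there is an $f:2^{\mathcal Y}\to\mathbb R$ with $\mathbb E_qf<0$ and $\varphi(P)\le\mathbb E_Pf(S)$ for all $P\in\bar{\mathcal K}$.*

*Proof.* On the compact set $\{P\in\bar{\mathcal K}:\varphi(P)\ge0\}$, the distance $\|P_S-q\|_1$ is bounded away from zero. Hence, for large $B$,

$$
V:=\max_{P\in\bar{\mathcal K}}\big(\varphi(P)-B\|P_S-q\|_1\big)=\max_{P\in\bar{\mathcal K}}\ \min_{\|w\|_\infty\le B}\big(\varphi(P)-\langle w,P_S-q\rangle\big)<0.
$$

By the minimax theorem, a single $w$ satisfies $\varphi(P)-\langle w,P_S-q\rangle\le V$ for all $P\in\bar{\mathcal K}$. Take $f(s)=V+w(s)-\langle w,q\rangle$. ∎

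## C External Theorems

We use the minimax theorem for biaffine functions on compact convex subsets of Euclidean spaces, together with the following standard results.

**Theorem C.1** (Natarajan, 1989; Shalev-Shwartz & Ben-David, 2014, Chapter 29). *A class of functions with $K$ possible values and Natarajan dimension at most $d$ has at most $(mK^2)^d$ distinct restrictions to any $m$ points.*

**Theorem C.2** (Blumer et al., 1989; Shalev-Shwartz & Ben-David, 2014, Chapter 26). *Let $\mathcal F$ be a countable class of measurable functions with at most $G$ distinct restrictions to any $2m$ points. Draw $m$ independent points from a distribution $\mathbb P$.*

*(i) If $\mathcal F$ consists of indicators of sets, then the supremum of the probabilities of those sets that contain no sample point has expectation at most $C\log(2G)/m$.*

*(ii) If $|f|\le B$ for all $f\in\mathcal F$, then, with probability at least $1-\delta$, all sample means are within $CB\sqrt{\log(2G/\delta)/m}$ of their expectations.*
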